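# The Cost of Non-Orthogonal Bases in the Approximation of Functionals by Radial Basis Function Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen proved that radial basis function (RBF) networks approximate continuous functionals from their coefficients in any Schauder basis, and noted that non-orthogonal wavelets may therefore be used. We measure the cost of this freedom. Fix a Riesz basis of a real Hilbert space and a coefficient ellipsoid $\sum k^{2s}a_k^2\le1$, $s>0$. Let $N(\epsilon)$ be the number of neurons needed to approximate the worst 1-Lipschitz function of the norm uniformly within $\epsilon$ on this set. Each neuron may have its own continuous activation function, and all parameters are unrestricted. An orthonormal basis has $N(\epsilon)=1$. We prove: (1) In infinite dimension, $N(\epsilon)\asymp\epsilon^{-j}$, where $j$ is the least rank of the Gram matrix minus a multiple of the identity, and the growth is superpolynomial if $j=\infty$. (2) Always $\log N(\epsilon)=O(\epsilon^{-1/(s+1)})$. This is the exact order if and only if the eigenvalue variance of the finite Gram matrices has a positive lower limit, as it does for every non-orthogonal wavelet Riesz basis ordered by scale. (3) In dimension $n$, for a Gram matrix with distinct eigenvalues, the exponent lies between $\lfloor n/2\rfloor-1$ and $(n+1)/2$.

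**Key words and phrases:** Radial basis networks, lower bounds, functionals, Riesz bases, wavelets, oscillatory integrals.

## 1 Introduction

The density of RBF networks in spaces of functions of several variables was established by Park and Sandberg [2], among others. Chen and Chen [1] characterized the admissible continuous tempered activation functions and passed from functions to functionals and operators. Their Theorem 3 can be stated as follows.

**Theorem A.** *Let $g$ be continuous, tempered and not an even polynomial. Let $f$ be a continuous functional on a compact subset of a Banach space with a Schauder basis, and let $x^M$ be the vector of the first $M$ coefficients of $x$. Then $f$ is a uniform limit of sums*
$$\sum_{i=1}^N c_i\,g(\lambda_i|x^M-y_i|),\qquad y_i\in\mathbf R^M .$$

Orthogonality plays no part here. Remark 2 of [1] counts this as an important advantage, since it admits non-orthogonal wavelets. However, a neuron measures Euclidean distance between coefficient vectors, so a change of basis turns a radial function into an elliptical one. Theorem A does not say how many neurons it takes to undo this.

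Known quantitative results address other questions. Maiorov [3] showed that $N$ arbitrary radial functions approximate the Sobolev class $W_2^r$ in $n$ variables with error of order $N^{-r/(n-1)}$. Lanthaler and Stuart [4] proved exponential lower bounds for ReLU-based architectures on classes of smooth functionals. These classes are hard even in orthonormal coordinates.

Closer to our subject is the approximation of radial functions by affine basis function (ABF) networks, that is, by sums of ridge functions. In $L^2$ on a ball, $L^{n-1}$ ridge functions do essentially no better than polynomials of degree $L$. This is due to Oskolkov [5] for $n=2$ and to Konovalov, Leviatan and Maiorov [6] in general. Eldan and Shamir [7] and Daniely [8] found lower bounds exponential in the dimension. Safran, Eldan and Shamir [9] then proved:

**Theorem B.** *Every 1-Lipschitz radial function on the unit ball of $\mathbf R^n$ is uniformly within $\epsilon$ of a sum of $\exp(O(\epsilon^{-9}\log(n/\epsilon)))$ ReLU neurons. Under an exponential restriction on the weights, no bound polynomial in both $n$ and $1/\epsilon$ is possible.*

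Recent papers [10] [11] obtain separations on compact domains without weight restrictions, again against ABF networks. We know of no result relating the size of an RBF network to the Gram matrix of the basis.

We consider three questions: (1) How many radial neurons replace one elliptical neuron in $\mathbf R^n$? (2) For which bases of a Hilbert space is this number polynomial in $1/\epsilon$? (3) How large can it be, and what is it for wavelets?

For Riesz bases and coefficient ellipsoids with power decay, we answer the second question with the exact exponent, and the third up to a constant factor in the logarithm. In particular, a functional that needs one neuron in orthonormal coordinates can need $\exp(c\,\epsilon^{-1/(s+1)})$ neurons in non-orthogonal wavelet coordinates, whatever the activation function. For the first question we find the exponent up to an additive constant. It is generically about $n/2$, half the exponent for ridge functions.

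Section 2 fixes the notation. Section 3 treats functions of several variables. Section 4 treats functionals and gives examples, including an exponential gap between data in the frequency domain and in the time domain. Section 5 concludes, and the Appendix contains two auxiliary constructions.

## 2 Notations and Definitions

The following symbols are used in all sections.

$|\cdot|$: the Euclidean norm.

$X$: a real Hilbert space, of finite or infinite dimension, with norm $\|\cdot\|$.

$\{x_k\}$: a Riesz basis of $X$. Thus $Q(a)=\|\sum a_kx_k\|^2$ satisfies $A|a|^2\le Q(a)\le B|a|^2$ with $0<A\le B$.

$G_n$: the Gram matrix $(\langle x_k,x_l\rangle)_{k,l\le n}$.

$x^M$: the vector $(a_1,\dots,a_M)$, for $x=\sum a_kx_k$.

$K_s$: the compact set $\{\sum a_kx_k:\sum k^{2s}a_k^2\le1\}$, where $s>0$.

$c,C$: positive constants that depend only on fixed data such as the basis and $s$. They never depend on $\epsilon$, $M$ or the function $F$ below. The sign $\asymp$ means equality up to such constants as $\epsilon\to0$.

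**Definition 1.** A *radial function* on $\mathbf R^M$ is a function $\phi(|a-y|)$ with a center $y\in\mathbf R^M$ and a continuous profile $\phi$. For $f\in C(K_s)$, let $N(f,\epsilon)$ be the least $N\ge1$ such that
$$\Big|f(x)-\sum_{i=1}^N\phi_i(|x^M-y_i|)\Big|<\epsilon\qquad(x\in K_s)\tag{1}$$
for some $M$, some centers and some profiles. Put
$$N(\epsilon)=\sup\{N(F(\|\cdot\|),\epsilon):F\text{ is 1-Lipschitz on }[0,\infty)\}.$$

A lower bound for $N(f,\epsilon)$ holds for every $g$ in Theorem A. Conversely, one fixed admissible $g$ achieves the accuracy in (1) with $N+1$ neurons (Appendix, part 2).

**Definition 2.** Let $j_n=\min_{\mu\in\mathbf R}\operatorname{rank}(G_n-\mu I)$. This sequence is nondecreasing, and $j=\sup_nj_n$ is the *defect* of the basis.

If $j<\infty$, the minimizing $\mu$ is the same for all $n>2j$. So $j$ is also the least rank of the full Gram matrix minus a multiple of the identity.

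**Definition 3.** $\mathrm{Var}_n=n^{-1}\min_\mu\operatorname{tr}(G_n-\mu I)^2$ is the variance of the eigenvalues of $G_n$.

Two facts will be used repeatedly.

*Restriction.* Suppose that (1) holds for $f=F(\|\cdot\|)$, and that the oscillation of $F$ on $[0,\sqrt A\,n^{-s}]$ is at least $2\epsilon$. Then $M\ge n$, for otherwise the network is constant on $\{tx_n:0\le t\le n^{-s}\}\subset K_s$. A radial function remains radial on a subspace. Hence $F(\sqrt{Q(a)})$ is within $\epsilon$ of a sum of $N$ radial functions on the ball $|a|\le n^{-s}$ of $\mathbf R^n$.

*Jackson's theorem* [12]. Besides its usual forms for Lipschitz functions of one variable, we need this one. If $H\in C^r([-1,1]^n)$ and $L_i\ge r$, some polynomial $P$ of degree at most $L_i$ in the $i$th variable satisfies
$$\|H-P\|_\infty\le C_{r,n}\sum_iL_i^{-r}\|\partial_i^rH\|_\infty.\tag{2}$$

## 3 Elliptical Functions of Several Variables

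This section proves the following two theorems.

**Theorem 1** *Let $\dim X=n\ge2$ and let the basis have defect $j$. Then, for small $\epsilon$,*
$$c\,\epsilon^{-\min(j,\lfloor n/2\rfloor-1)}\le N(\epsilon)\le C\epsilon^{-\min(j,(n+1)/2)}.$$
*In particular, $N(\epsilon)\asymp\epsilon^{-j}$ when $n\ge2j+2$.*

**Theorem 2** *Let $n\ge2$, and let $S\in C^\infty(\mathbf R^n)$ and $\omega\in C_c^\infty(\mathbf R^n)$ be real. Let $F$ be 1-Lipschitz on $\mathbf R$ with $F(0)=0$, and let $0<\epsilon<1$. On any compact set, $\omega\cdot(F\circ S)$ is within $\epsilon$ of a sum of at most $C\epsilon^{-(n+1)/2}$ radial functions, where $C$ depends only on $S$ and $\omega$.*

**Remark 1.** The terms of (1) may be arbitrarily large and may nearly cancel. It is therefore not enough to show that each neuron is weakly correlated with the target. We use the following exact dimension bound instead.

**Lemma 1** *Let $I\subset\mathbf R^d$ be a cube with sides parallel to the axes. Let $\Pi_L$ be the orthogonal projection of $L^2(I)$ onto the polynomials of degree at most $L$ in each variable. For each $y\in\mathbf R^d$, the image under $\Pi_L$ of the radial functions with center $y$ has dimension at most $3^d(dL+1)$.*

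**Proof.** Translate so that $y=0$. The projection $\Pi_Lw$ is a linear function of the moments $\int_Iu^\alpha w\,du$, $0\le\alpha_i\le L$. For $w=e^{\zeta|u|^2}$ with $\zeta>0$, each moment is a product of $d$ integrals $J_k(\zeta)=\int_a^bt^ke^{\zeta t^2}dt$, one for each side $[a,b]$ of $I$. Integration by parts gives
$$2\zeta J_{k+1}=b^ke^{\zeta b^2}-a^ke^{\zeta a^2}-kJ_{k-1}.$$
So $J_k$ is a linear combination of $\zeta^{-l}J_0$, $\zeta^{-l}e^{\zeta a^2}$ and $\zeta^{-l}e^{\zeta b^2}$ with $0\le l\le k$.

As functions of $\zeta$, all the moments thus lie in one space of dimension at most $3^d(dL+1)$. Expanding in a basis of that space shows that the moment vectors, for all $\zeta$, lie in the span of that many fixed vectors. By the Stone–Weierstrass theorem, the functions $e^{\zeta t^2}$ span a dense subspace of $C[0,R]$ for every $R$. The conclusion therefore extends to all profiles. $\square$

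**Lemma 2** *Let $S$ be real and smooth on a neighborhood $\Omega$ of $a_0\in\mathbf R^n$. Let $U,V$ be orthogonal subspaces of dimension $d$ such that the matrix $\partial_u\partial_vS(a_0+u+v)$ is nonsingular at $u=v=0$. If $\lambda$ is large and a sum $h$ of $N$ radial functions satisfies $|\cos\lambda S-h|\le1/4$ on $\Omega$, then $N\ge c\lambda^{d-1}$.*

**Proof.** Take small cubes $I\subset U$ and $J\subset V$ about $0$, with normalized Lebesgue measure. Put $k_v(u)=\cos\lambda S(a_0+u+v)$, and let $T_\lambda:L^2(I)\to L^2(J)$ be the operator with this kernel.

Hörmander's theorem [13] concerns kernels $e^{i\lambda\Phi(u,v)}b(u,v)$ with $b\in C_c^\infty$ and a smooth real phase satisfying $\det\partial_u\partial_v\Phi\ne0$ on the support of $b$. It states that their operator norm on $L^2(\mathbf R^d)$ is $O(\lambda^{-d/2})$. Taking $b=1$ on $I\times J$ gives $\|T_\lambda\|\le C\lambda^{-d/2}$. It follows also that
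$$\int_J\|k_v\|_2^2\,dv=\tfrac12+\tfrac12\langle T_{2\lambda}1,1\rangle\to\tfrac12 .$$

By (2), there is $L\le C\lambda$ with $\|k_v-\Pi_Lk_v\|_2\le1/4$ for all $v$. Since $U\perp V$, each term of $h(a_0+u+v)$ is radial in $u$, with a center independent of $v$. By Lemma 1, all the functions $\Pi_Lh(a_0+\cdot+v)$ lie in one space $Z$ of dimension at most $CN\lambda$. Also $\operatorname{dist}(k_v,Z)\le1/4+1/4$. If $\{e_i\}$ is an orthonormal basis of $Z$, then for large $\lambda$
$$\frac15\le\int_J\sum_i|\langle k_v,e_i\rangle|^2dv=\sum_i\|T_\lambda e_i\|_2^2\le CN\lambda^{1-d}.\qquad\square$$

**Lemma 3** *Let $\psi\in C^\infty(\mathbf R)$, and let $P$ be a polynomial of degree at most $L_i$ in $h_i$. Then $P(h)\psi(|h|^2)$ is a limit, uniformly on compact sets, of sums of $\prod_i(L_i+1)$ radial functions.*

**Proof.** For smooth $\phi$, the derivative $\partial^\alpha[\phi(|h|^2)]$ equals $2^{|\alpha|}h^\alpha\phi^{(|\alpha|)}(|h|^2)$ plus terms $h^\beta\phi_\beta(|h|^2)$ with $\beta\le\alpha$, $\beta\ne\alpha$ and $\phi_\beta$ smooth. The function $\phi^{(|\alpha|)}$ can be prescribed. Induction therefore gives
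$$P(h)\psi(|h|^2)=\sum_{\alpha_i\le L_i}\partial^\alpha[\psi_\alpha(|h|^2)]$$
with smooth $\psi_\alpha$. Replace the derivatives by forward difference quotients of step $t$, and let $t\to0$. All centers belong to the grid $\{-t\beta:0\le\beta_i\le L_i\}$, and terms with the same center form one radial function. $\square$

The next proof localizes a wave of frequency $\lambda$ at the scale $\lambda^{-1/2}$, as in the wave packet decomposition of Córdoba and Fefferman [14]. Each piece oscillates rapidly in only one direction, so by Lemma 3 it needs few neurons.

**Proof of Theorem 2.** Let $\lambda\ge1$, and suppose that $|\Phi^{(r)}|\le C_r\lambda^r$ on bounded intervals for all $r\ge0$. We claim that, for $0<\eta\le1$, the function $w=\omega\cdot(\Phi\circ S)$ is within $C\eta$, on any compact set, of a sum of at most
$$C\lambda^{(n+1)/2}\eta^{-1/2}\tag{3}$$
radial functions.

Choose a smooth $\chi(h)=\psi(|h|^2)\ge0$ supported in the unit ball and positive for $|h|\le1/2$. Let $\gamma$ run over $n^{-1/2}\mathbf Z^n$. Then $\theta(h)=\sum_\gamma\chi(h-\gamma)$ is positive and periodic, and
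$$w(a)=\sum_\gamma(\chi H_\gamma)(\sqrt\lambda\,a-\gamma),\qquad H_\gamma(h)=\frac{w((\gamma+h)/\sqrt\lambda)}{\theta(h)} .$$
There are $O(\lambda^{n/2})$ nonzero terms, and their supports have bounded overlap.

Fix one of them, and rotate the coordinates so that $\nabla S(\gamma/\sqrt\lambda)$ lies on the first axis. Taylor's formula gives
$$\lambda S((\gamma+h)/\sqrt\lambda)=\text{const}+\beta h_1+R(h),\qquad|\beta|\le C\sqrt\lambda .$$
Each derivative of $R$ is bounded on $[-1,1]^n$, uniformly in $\lambda$ and $\gamma$. Hence $|\partial_1^rH_\gamma|\le C\lambda^{r/2}$, while $|\partial_i^rH_\gamma|\le C$ for $i\ge2$.

Apply (2) with $r=2n$, $L_1=\lceil r\sqrt\lambda\,\eta^{-1/r}\rceil$ and $L_i=\lceil r\eta^{-1/r}\rceil$ for $i\ge2$. This replaces $H_\gamma$ by a polynomial with error $C\eta$. By Lemma 3, the resulting term needs at most $C\sqrt\lambda\,\eta^{-1/2}$ radial functions. Summing over $\gamma$ proves the claim.

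Now mollify $F$ at the scales $2^{-k}$ and take successive differences. This gives
$$F=\sum_{k=0}^m2^{-k}\Phi_k+O(2^{-m}),$$
where $\Phi_k$ satisfies the hypothesis of the claim with $\lambda=2^k$, uniformly in $F$ and $k$. Take $\eta_k=2^{-3(m-k)/2}$. The total error is $O(2^{-m})$. By (3), the number of radial functions is at most
$$C\sum_{k=0}^m2^{k(n+1)/2}\,2^{3(m-k)/4}\le C2^{m(n+1)/2}.$$
Choosing $2^{-m}$ comparable to a small multiple of $\epsilon$ finishes the proof. $\square$

**Proof of Theorem 1.** *Lower bound.* Let $1\le p\le j$ with $2p+2\le n$, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $G_n$. No multiplicity exceeds $n-p$, so $\mu_i\ne\mu_{i+n-p}$ for $i\le p$. We can thus choose orthonormal eigenvectors $e_i,e_i'$ $(0\le i\le p)$ whose eigenvalues $\alpha_i,\beta_i$ differ for $i\ge1$.

Let $U$ have the basis $e_0,\ (e_i+e_i')/\sqrt2$, and let $V$ have the basis $e_0',\ (e_i-e_i')/\sqrt2$, where $1\le i\le p$. Then $U\perp V$ and
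$$Q(u+v)=\alpha_0u_0^2+\beta_0v_0^2+\sum_{i=1}^p\Big[\frac{\alpha_i+\beta_i}2(u_i^2+v_i^2)+(\alpha_i-\beta_i)u_iv_i\Big].$$
At $a_0=t(e_0+e_0')$, with $t>0$ small, the mixed Hessian of $S=\sqrt Q$ is diagonal. Its entries are $-\alpha_0\beta_0t^2Q^{-3/2}$ and $(\alpha_i-\beta_i)/(2\sqrt Q)$, and none is zero.

Take $F(r)=\lambda^{-1}\cos\lambda r$ with $\lambda=1/(4\epsilon)$. Restriction and Lemma 2, with $d=p+1$, give
$$N(\epsilon)\ge c\,\epsilon^{-p}.\tag{4}$$
For $p=0$ this is trivial.

*The upper bound $\epsilon^{-j}$.* We use the standard spanning property of powers of linear forms (see [15]). Choose $\mu$ such that the range $W$ of $G_n-\mu I$ has dimension $j$. Let $w$ be the orthogonal projection of $a$ onto $W$, and put $w_0=|a|^2$. Then $Q(a)$ is $\mu w_0$ plus a quadratic form in $w$.

Jackson's theorem, applied to $F(|t|)$, gives a polynomial $P$ of degree $L\le C/\epsilon$ with $|F(t)-P(t^2)|<\epsilon$ on $[0,\sqrt B]$. The function $P(Q(a))$ is a polynomial of degree at most $2L$ in $(w_0,w)$.

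Let $Y\subset W$ be a set of $\binom{2L+j}{j}$ points on which no nonzero polynomial of degree at most $2L$ vanishes. For each $k\le2L$, the powers $(w_0-2y\cdot w)^k$, $y\in Y$, span the forms of degree $k$. Indeed, apply a functional annihilating these powers to $(w_0-2y\cdot w)^k$ with $y$ variable. The result is a polynomial in $y$ that vanishes on $Y$, hence identically. Its coefficients are nonzero multiples of the values of the functional on the monomials.

Since $w_0-2y\cdot w=|a-y|^2-|y|^2$, the function $P(Q)$ is a sum of radial functions with centers in $Y$. Thus
$$N(\epsilon)\le\binom{2L+j}{j}\le C\epsilon^{-j},\tag{5}$$
where $C$ depends only on $B$ and $j$.

*The upper bound $\epsilon^{-(n+1)/2}$.* A constant can be absorbed in a profile, so assume $F(0)=0$ and extend $F$ evenly. Choose $\omega\in C_c^\infty(\mathbf R^n\setminus\{0\})$ with $\sum_{l\ge0}\omega(2^la)=1$ for $0<|a|\le1$. Choose a smooth $S$ equal to $\sqrt Q$ on its support. With $F_l(t)=2^lF(2^{-l}t)$,
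$$F(\sqrt{Q(a)})=\sum_{l\ge0}2^{-l}\,\omega(2^la)\,F_l(S(2^la))\qquad(|a|\le1).$$
If $\epsilon2^{l/2}<1$, apply Theorem 2 to $F_l$ with tolerance $\epsilon2^{l/2}$. Otherwise discard the $l$th term. Either way that term contributes an error of at most $C\epsilon2^{-l/2}$. The total error is $C\epsilon$, and the number of radial functions is at most $C\sum_l(\epsilon2^{l/2})^{-(n+1)/2}\le C\epsilon^{-(n+1)/2}$. $\square$

## 4 Nonlinear Functionals and Operators

From now on $X$ has infinite dimension. The next two theorems identify the Riesz bases with polynomial cost and those with the greatest possible cost.

**Theorem 3** *If the defect $j$ is finite, then $N(\epsilon)\asymp\epsilon^{-j}$. If it is infinite, then $\epsilon^pN(\epsilon)\to\infty$ as $\epsilon\to0$, for every $p$.*

**Theorem 4** *For every Riesz basis and all small $\epsilon$,*
$$\log N(\epsilon)\le C\epsilon^{-1/(s+1)}.\tag{6}$$
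*Moreover, the following are equivalent:*

*(i) $\liminf_n\mathrm{Var}_n>0$;*

*(ii) for one fixed 1-Lipschitz $F$, $\ \log N(F(\|\cdot\|),\epsilon)\asymp\epsilon^{-1/(s+1)}$;*

*(iii) $\log N(\epsilon)\asymp\epsilon^{-1/(s+1)}$.*

**Proof of Theorem 3.** On $K_s$ we have
$$\Big\|\sum_{k>M}a_kx_k\Big\|\le\sqrt B\,M^{-s}.\tag{7}$$
The constant in (5) does not depend on the dimension, so truncation gives the upper bound. For any finite $p\le j$, choose $n\ge2p+2$ with $j_n\ge p$. The proof of (4), which uses only the restriction to $\mathbf R^n$, gives $N(\epsilon)\ge c_p\epsilon^{-p}$. $\square$

Theorem 4 requires two lemmas that are uniform in the dimension. In the first, the product of spheres and the expansion in zonal harmonics are taken from Daniely [8]. His estimate involves the norms of the neurons, and we replace it by a dimension count. The facts used about spherical harmonics can be found in [16].

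**Lemma 4** *Let $m$ be large, let $p_i\in\mathbf R^m$, and let $\psi_i$ be continuous. If*
$$\Big|\cos(10m\,u\cdot v)-\sum_{i=1}^N\psi_i(p_i\cdot u,v)\Big|\le\frac14$$
*for all unit vectors $u,v\in\mathbf R^m$, then $N\ge2^{m-3}$.*

**Proof.** Use the uniform probability measure on the sphere. Put $\lambda=10m$, $t=u\cdot v$ and $k_v(u)=\cos\lambda t$. Let $P_l$ be the projection onto the harmonics of degree $l$. For $l\ge m$, this space has dimension $d_l\ge\binom{l+m-2}{m-2}\ge2^{m-2}$.

The spherical Laplacian has eigenvalues $-l(l+m-2)$ and satisfies $\Delta\phi(t)=(1-t^2)\phi''-(m-1)t\phi'$. Therefore
$$k_v=-\lambda^{-2}\Delta k_v+t^2\cos\lambda t+(m-1)\lambda^{-1}t\sin\lambda t.$$
The last two terms are $O(m^{-1/2})$ in $L^2$, since $\|t\|_2=m^{-1/2}$. Hence $\|\sum_{l\le m}P_lk_v\|_2\le1/50+o(1)$. Integrating the same identity with $2\lambda$ in place of $\lambda$ shows that the mean of $\cos2\lambda t$ tends to $0$, so $\|k_v\|_2^2\to1/2$. The numbers $b_l=\|P_lk_v\|_2^2$, which do not depend on $v$, thus satisfy $\sum_{l>m}b_l\ge1/4$.

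The projection $P_l$ maps the functions of $p_i\cdot u$ into a space of dimension at most one. So for every $v$ it maps the approximating sum into one fixed space $Z_l$ of dimension at most $N$.

By the Funk–Hecke formula, $P_lk_v=c_l\sum_\nu Y_\nu(v)Y_\nu$ for any real orthonormal basis $\{Y_\nu\}$ of degree $l$, and $b_l=c_l^2d_l$. Choose this basis to contain a basis of $Z_l$. The mean over $v$ of $\operatorname{dist}(P_lk_v,Z_l)^2$ is then $b_l(1-\dim Z_l/d_l)$. If $N<2^{m-3}$, the mean square error is at least $\frac12\sum_{l>m}b_l\ge1/8$. By hypothesis it is at most $1/16$, a contradiction. $\square$

**Lemma 5** *Let $R$ be a real quadratic form on $\mathbf R^M$ with eigenvalues $|\sigma_1|\ge|\sigma_2|\ge\cdots$, extended by zeros. Let $p\ge1$ be an integer with $|\sigma_{p+1}|\le p$, and put*
$$T=p+\sum_{k\le p}\log(1+|\sigma_k|/p).$$
*For $0<\eta<1/2$, the function $e^{iR(z)}$ is within $\eta$, on the unit ball, of a linear combination of at most $(Me^T/\eta)^C$ exponentials $e^{i\xi\cdot z}$, $\xi\in\mathbf R^M$. The constant $C$ is absolute.*

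The proof is in the Appendix. It rests on Barron's sampling estimate [17], which we also use directly. For $w(z)=\int e^{i\xi\cdot z}d\nu(\xi)$, put $\|w\|_*=\int(1+|\xi|)\,d|\nu|$. This norm is submultiplicative, and for each $N$ there are $c_k,\xi_k$ with
$$\sup_{|z|\le1}\Big|w(z)-\sum_{k=1}^Nc_ke^{i\xi_k\cdot z}\Big|\le\frac{12\|w\|_*}{\sqrt N}.\tag{8}$$
If $E$ is a quadratic form with $0\le E(z)\le b|z|^2$, then $e^{-E}$ is the characteristic function of a Gaussian vector. Hence
$$\|e^{-E}\|_*\le1+\sqrt{2bM}.\tag{9}$$
Polynomial approximation followed by random sampling is also the general scheme of the upper bound in [9].

**Proof of Theorem 4.** *Step 1: (i) gives the lower bound in (ii).* Suppose $\mathrm{Var}_n\ge\delta>0$ for large $n$. Fix an integer $\Lambda\ge\max(4,8B^2/\delta)$, and let $n=\Lambda m$ with $m$ large. The eigenvalues $\mu_1\le\dots\le\mu_n$ of $G_n$ satisfy
$$\delta\le\frac1n\sum_k(\mu_k-\mu_{2m})^2\le(\mu_{n-2m+1}-\mu_{2m})^2+\frac{4B^2}\Lambda .$$
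So $\alpha=\mu_m$ and $\beta=\mu_{n-m}$ satisfy $\beta-\alpha\ge\gamma:=\sqrt{\delta/2}$.

Pair the lowest $2m$ eigenvectors, the $i$th with the $(m+i)$th. Each resulting plane contains a unit vector $e_i'$ with $Q(e_i')=\alpha$. In the same way, the highest $2m$ eigenvectors give unit vectors $e_i$ with $Q(e_i)=\beta$. These $2m$ vectors are orthogonal both for the Euclidean product and for $Q$.

Put $\rho=\sqrt{A/B}\,n^{-s}$. For unit vectors $u,v\in\mathbf R^m$, define
$$a=\frac\rho2\sum_{i=1}^m\big[(u_i+v_i)e_i+(u_i-v_i)e_i'\big].$$
Then
$$|a|=\rho,\qquad Q(a)=\frac{\rho^2}2\big[\alpha+\beta+(\beta-\alpha)\,u\cdot v\big].$$
Since $|a|$ is constant, every radial function of $a$ has the form $\psi(p\cdot u,v)$ for some vector $p$.

On $I_m=[\rho\sqrt\alpha,\rho\sqrt\beta]$ define
$$F(r)=4\epsilon_m\cos\Big(10m\,\frac{2r^2/\rho^2-\alpha-\beta}{\beta-\alpha}\Big),\qquad\epsilon_m=\frac{\gamma\rho}{160\,m\sqrt B}=c\,m^{-s-1}.$$
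This function is 1-Lipschitz and takes both values $\pm4\epsilon_m$. Also $I_m\subset[0,\sqrt A\,n^{-s}]$. For any continuous extension of $F$, restriction and Lemma 4 give $N(F(\|\cdot\|),\epsilon_m)\ge2^{m-3}$.

Let $m$ run over the large powers of an integer $b$ with $b^s\ge2\sqrt{B/A}$. The gap between $I_{bm}$ and $I_m$ has length at least $\rho\sqrt A/2$, while $|F|=O(\rho/m)$ on both intervals. Interpolate linearly in the gaps, put $F(0)=0$, and continue $F$ as a constant on the right. The result is a single 1-Lipschitz function. Given $\epsilon$, the largest such $m$ with $\epsilon_m\ge\epsilon$ satisfies $m\ge c\,\epsilon^{-1/(s+1)}$. This proves the lower bound.

*Step 2: a reduction for the upper bounds.* Let $l\le m$ be positive integers with $m$ large, and put
$$\epsilon=m^{-s-1},\qquad M=\lceil\epsilon^{-1/s}\rceil,\qquad r=l\epsilon.$$
Constants in this step do not depend on $l$ or $m$. By (7), an error $C\epsilon$ allows us to work with $a=Dz\in\mathbf R^M$, where $D=\operatorname{diag}(k^{-s})$ and $|z|\le1$.

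For real $\kappa\ne0$, completing the square shows that
$$\operatorname{Re}\big(c_0\,e^{i\kappa|a|^2+i\xi\cdot a}\big),\qquad c_0\in\mathbf C,\tag{10}$$
is a radial function. For $\kappa=0$ it is a uniform limit of radial functions. So it suffices to count terms of the form (10).

Assume $F(0)=0$, and write $F=F_1+F_2$ with $F_1(t)=F(\min(t,r))$.

For $F_1$, substitute $e^{-t^2/r^2}=\cos\vartheta$. Continued as a constant up to $\vartheta=\pi$, the function $F_1$ is $Cr$-Lipschitz in $\vartheta$. Jackson's theorem gives a polynomial $P$ of degree $l$, bounded by $C$ on $[-1,1]$, such that
$$|F_1(t)-P(e^{-t^2/r^2})|\le Cr/l=C\epsilon .$$
Expansion in Chebyshev polynomials bounds the sum of the absolute coefficients of $P$ by $e^{Cl}$. By (9) and (8), $F_1(\sqrt Q)$ is within $C\epsilon$ of a sum of $e^{Cl}m^C$ terms (10).

The function $q\mapsto F_2(\sqrt q)$ is $1/(2r)$-Lipschitz on $[0,B]$. It is therefore within $\epsilon$ of a cosine polynomial with at most $m^C$ terms, bounded coefficients, and frequencies
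$$0\le\tau\le C/(r\epsilon)=Cm^{2s+2}/l .$$
For any $\mu\in[0,B]$,
$$e^{i\tau Q(a)}=e^{i\tau\mu|a|^2}e^{iR(z)},\qquad R(z)=\tau\big(Q(Dz)-\mu|Dz|^2\big).$$
Suppose that Lemma 5 applies to all these forms $R$ with $T\le T_0$. Use it with $\eta$ a sufficiently large fixed power of $1/m$. Together with the estimate for $F_1$, this gives
$$\log N(Cm^{-s-1})\le C(l+T_0+\log m).\tag{11}$$

To estimate the eigenvalues, apply the minimax principle to $R$ and $-R$. If $|R(z)|\le\sigma|z|^2$ on a subspace of codimension at most $k$, then $|\sigma_{2k+1}|\le\sigma$. The subspaces $z_1=\dots=z_k=0$ give, for some integer $C_1\ge1$,
$$|\sigma_k|\le C_1\frac{m^{2s+2}}{l\,k^{2s}}.\tag{12}$$

*Step 3: proof of (6).* Take $l=m$, $\mu=0$ and $p=C_1m$. By (12), $|\sigma_k|\le p(p/k)^{2s}$. Since $\sum_{k\le p}\log(p/k)\le p$, Lemma 5 applies with $T\le Cm$. Now (11) and the monotonicity of $N$ give (6). In view of Step 1, (i) implies (ii), and (ii) implies (iii).

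*Step 4: (iii) implies (i).* Suppose $\liminf\mathrm{Var}_n=0$. Fix an integer $b\ge2$ and a small $\kappa>0$, to be chosen in terms of $b$. There are arbitrarily large $n$ with $\mathrm{Var}_n\le\kappa^3$. For such $n$, put $l=\lceil\kappa n\rceil$ and $m=bl$, and let $\mu$ be the mean eigenvalue of $G_n$. For large $n$ we have $n\le M$ and $l\le2\kappa n$.

At most $\kappa n\le l$ eigenvalues of $G_n$ differ from $\mu$ by more than $\kappa$. Let $a'$ be the truncation of $a=Dz$ to its first $n$ coordinates. Require that $a'$ be orthogonal to the corresponding eigenvectors and that $z_1=\dots=z_l=0$. These conditions define a subspace of codimension at most $2l$. On it,
$$\big|Q(a)-\mu|a|^2\big|\le\kappa|a|^2+2B|a|\,|a-a'|\le C(\kappa+\kappa^s)\,l^{-2s}|z|^2 ,$$
because $|a|\le l^{-s}|z|$ and $|a-a'|\le n^{-s}|z|$.

Since $\tau\le Cb^{2s+2}l^{2s+1}$, we can choose $\kappa$ so that $|R(z)|\le l|z|^2$ on this subspace. Lemma 5 then applies with $p=4l$, and (12) gives $T\le Cl\log b$. By (11),
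$$\log N(Cm^{-s-1})\le Cm\,\frac{\log b}b+C\log m$$
for arbitrarily large $m$, with $C$ independent of $b$. As $b$ is arbitrary, $\liminf_{\epsilon\to0}\epsilon^{1/(s+1)}\log N(\epsilon)=0$. So (iii) fails. $\square$

We apply Theorem 4 to the two kinds of frequency data proposed in [1].

**Example 1 (wavelets).** Let $\psi_{i,k}(t)=2^{i/2}\psi(2^it-k)$, $i,k\in\mathbf Z$, be a Riesz basis of $L^2(\mathbf R)$ that is not orthogonal. Put $x_{2^i+k}=\psi_{i,k}$ for $i\ge0$ and $0\le k<2^i$, and let $X$ be their closed span.

By dilation and translation, $\langle\psi,\psi_{d,e}\rangle=\gamma\ne0$ for some $(d,e)\ne(0,0)$ with $d\ge0$. Then $\langle x_\nu,x_{2^d\nu+e}\rangle=\gamma$ for all but boundedly many $\nu$ at each scale. Thus $G_n$ has at least $2^{-d}n-O(\log n)$ off-diagonal entries equal to $\gamma$, and $\liminf\mathrm{Var}_n\ge2^{-d}\gamma^2$.

Hence some functional $F(\|u\|_{L^2})$ needs $\exp(c\,\epsilon^{-1/(s+1)})$ neurons on $K_s$, however close to orthogonal the wavelet is. The same functional on the same set needs one neuron if the coefficients are taken in any orthonormal basis.

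**Example 2 (frequency domain and time domain).** Let $w$ be a continuous, positive, nonconstant periodic weight, and put $\|u\|^2=\frac1{2\pi}\int_0^{2\pi}u^2w\,dt$. Take the basis $1,\sqrt2\cos t,\sqrt2\sin t,\dots$. The data are the ordinary Fourier coefficients, and $K_s$ is a Sobolev ball.

For odd $n$, the matrix $G_n$ is unitarily equivalent to a Toeplitz matrix with symbol $w$, so
$$\mathrm{Var}_n=\sum_{0<|k|<n}(1-|k|/n)\,|\hat w(k)|^2 .$$
Since $n\mathrm{Var}_n$ is nondecreasing, (i) holds. Some $F(\|u\|)$ therefore needs $\exp(c\,\epsilon^{-1/(s+1)})$ neurons with Fourier data.

For $s>1/2$, the set $K_s$ is bounded and equicontinuous. Let $t_1,\dots,t_M$ divide the circle into arcs of equal $w$-mass. Then $\hat w(0)M^{-1}\sum_iu(t_i)^2\to\|u\|^2$ uniformly on $K_s$. So with the time samples of [1, Theorem 4], one neuron gives any accuracy.

**Remark 2.** For a unit vector $e$, the ridge function $\psi(e\cdot a)$ is the limit of $\psi(|a+te|-t)$ as $t\to\infty$, uniformly on compact sets. All our lower bounds therefore hold for ABF networks, and for networks containing neurons of both kinds.

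**Remark 3.** Consider the operator that sends $x$ to the constant function $F(\|x\|)$. Fixing the output variable in the frequency domain operator networks of [1, Theorem 5 and Remark 3] leaves a sum of the form (1). Our lower bounds thus apply to the total number of terms in those networks.

## 5 Conclusion

The choice of a Riesz basis has no effect on the density of RBF networks, but it governs their size. For Lipschitz functions of the norm on $K_s$ in infinite dimension, the size is polynomial exactly when the defect is finite, and the defect is then the exponent. Non-orthogonal wavelet bases have the largest possible order of $\log N(\epsilon)$, and no activation function reduces it.

Two cases are not settled here. In dimension $n<2j+2$, Theorem 1 leaves a gap of at most $2$ in the exponent. When $j=\infty$ and $\liminf\mathrm{Var}_n=0$, we have not determined the order of $\log N(\epsilon)$.

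## Appendix

**1. Proof of (8) and of Lemma 5.**

Draw $\xi$ from the probability measure $(1+|\xi|)|\nu|/\|w\|_*$. For a suitable phase $b(\xi)$, the quotient $w(z)/\|w\|_*$ is the expectation of $e^{i(\xi\cdot z+b(\xi))}/(1+|\xi|)$. The real and imaginary parts of this function have the form $\psi(e\cdot z)$, where $|e|=1$, $|\psi(0)|\le1$ and $\psi$ is 1-Lipschitz.

Take $N$ independent samples and independent random signs $\varepsilon_k$. By symmetrization and the contraction inequality [18, Theorem 4.12], the expected uniform error of the sample mean of either part is at most
$$\frac2N\Big(\mathbf E\Big|\sum_k\varepsilon_k\psi_k(0)\Big|+2\,\mathbf E\Big|\sum_k\varepsilon_ke_k\Big|\Big)\le\frac6{\sqrt N}.$$
Adding the two parts proves (8).

Next let $E$ be a quadratic form with $0\le E(z)\le|z|^2$, and let $\zeta\in\mathbf C$. On the unit ball, $y=1-e^{-E}$ lies in $[0,2/3]$, and
$$e^{\zeta E}=(1-y)^{-\zeta}=\sum_kc_ky^k .$$
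Cauchy's estimate on $|y|=3/4$ gives $|c_k|\le4^{|\zeta|}(4/3)^k$. Truncation after $O(|\zeta|+\log(1/\eta))$ terms therefore leaves an error of at most $\eta$. By (9), $\|y^k\|_*\le2^k(1+\sqrt{2kM})$. So $e^{\zeta E}$ is within $\eta$, on the unit ball, of a function $w$ with
$$\|w\|_*\le\sqrt M\,(e^{|\zeta|}/\eta)^C.\tag{13}$$

Now diagonalize $R$. With all indices at most $M$, write
$$e^{iR}=H\,e^{pE_0}\,e^{ipE_+}\,e^{-ipE_-},$$
where
$$H=\prod_{k\le p}e^{-(p-i\sigma_k)z_k^2},\qquad E_0=\sum_{k\le p}z_k^2,\qquad E_\pm=\frac1p\sum_{k>p}\max(\pm\sigma_k,0)\,z_k^2 .$$
For $\operatorname{Re}\beta>0$, the function $e^{-\beta t^2}$ has Fourier density $(4\pi\beta)^{-1/2}e^{-\xi^2/(4\beta)}$. Its modulus is $(|\beta|/\operatorname{Re}\beta)^{1/2}$ times a Gaussian probability density of variance $2|\beta|^2/\operatorname{Re}\beta$. Since $|p-i\sigma_k|\le pe^T$,
$$\|H\|_*\le e^{T/2}(1+\sqrt2\,pe^T)\le e^{CT}.$$

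On the unit ball, $e^{pE_0}\le e^p$, and the other three factors have modulus at most one. Apply (13) to the last three factors with tolerance $\eta e^{-p}/14$. The resulting product is within $\eta/2$ of $e^{iR}$ and has $\|\cdot\|_*\le(Me^T/\eta)^C$. Estimate (8) completes the proof. $\square$

**2. One activation function for all profiles.**

We adapt the device of Maiorov and Pinkus [19]. Choose $\phi_k\in C[0,1]$ vanishing on $[0,\delta_k]$, with $0<\delta_k<1$, such that every tail of the sequence is dense among the continuous functions vanishing at $0$.

Put $T_0=0$ and $g(0)=1$. Given $g$ on $[0,T_{k-1}]$, let $b_k$ be $k$ times the maximum of $|g|$ there, and choose $T_k$ with
$$\delta_kT_k>T_{k-1}+1+b_k\|\phi_k\|_\infty .$$
Set $g(t)=b_k\phi_k(t/T_k)$ on $[\delta_kT_k,T_k]$, and interpolate linearly in the gap. Finally, extend $g$ evenly.

Then $g$ is continuous and $|g(t)|\le1+|t|$. It has infinitely many zeros and $g(0)=1$, so it is not a polynomial. Thus it is admissible in Theorem A. By construction,
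$$|b_k^{-1}g(T_kt)-\phi_k(t)|\le1/k\qquad(0\le t\le1).$$
After rescaling, each function $\phi_i-\phi_i(0)$ from (1) is therefore a uniform limit, on any bounded interval, of functions $c\,g(\lambda t)$. One more neuron, with $\lambda$ near $0$, supplies the constant $\sum_i\phi_i(0)$. $\square$
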